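# Committed Waiting at Exponential Edge Servers: The Excess Age of M Devices Is Θ(√M), and Θ(log M) with One Deferral

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mobile edge computing (MEC) framework of Jin et al., a device fixes its next sampling time when its previous result is delivered. We determine how much Age of Information (AoI) this commitment costs. We consider $M\to\infty$ identical devices and a fixed set of exponential first-come-first-served servers of total rate one, with no local processing, transmission delay, or deadline. A scheduler that can poll devices achieves average AoI $M/2+O(1)$. We prove that every committed policy, even a centralized one that sees the entire history, has average AoI at least $M/2+(1-o(1))\sqrt{M/\pi}$. A fixed timetable matches the order of the second term. We then allow a waking device to defer its sample at most $r$ times. For every fixed $r\ge1$, the optimal average AoI is $M/2+(C_r+o(1))\ln M$, with $C_r$ given explicitly for arbitrary server rates. Making the second term bounded requires $r$ to grow as a power of $M$.

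## I. Introduction

### A. Background and Motivations

Real-time applications offload computation to edge servers and need the results to be fresh. AoI measures freshness by the age of the data behind the latest result [2]. Devices that sample too often fill the queues with stale tasks, while devices that sample too rarely leave the servers idle.

Jin et al. [1] model this trade-off as a semi-Markov game and develop fractional reinforcement learning (RL) for it. They report AoI reductions of up to 42% over baselines, but give no lower bound on the achievable AoI.

Their devices make two decisions per task. A device chooses a waiting time when a result arrives, and chooses where to process the new task when the wait ends. The wait cannot be revised. With $M$ devices, a typical wait spans about $M$ random service completions, so the information on which it was based is old when it ends.

**Key Question.** *How small can any algorithm make the AoI when waiting times are committed in advance, and how much does the right to revise them help?*

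### B. Challenges

*How can one bound every policy?* A policy can react to recent congestion by giving some devices short waits. A lower bound must charge for such reactions without assuming stationarity or local observations.

*How can a single deferral keep the queues short?* The number of services during one wait fluctuates by order $\sqrt M$. Sleeping devices must absorb this fluctuation, although a device that has used its deferral must sample at its next wake-up.

*How should several servers share the waking devices?* Each server needs a buffer against idling, and several buffers can run low together.

### C. Solution Approaches and Contributions

We study the special case of [1] with identical devices, $N$ exponential servers with fixed rates $\mu_n$ summing to one, and no local processing, transmission delay, or deadline. We call the average AoI minus $M/2$ the *excess age*. All results are asymptotic in $M$.

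- **A lower bound for all committed policies.** Their excess age is at least $(1-o(1))\sqrt{M/\pi}$. A timetable that needs no learning achieves at most $\sqrt M\sum_n\sqrt{\mu_n}+O(1)$ (Theorem 1).
- **A construction with deferrals.** For fixed $r\ge1$, a policy coordinated by the edge achieves excess at most $C_r\ln M+O(\sqrt{\ln M})$ (Theorem 2).
- **A matching converse.** No policy improves the constant $C_r$. The converse extends to $r=M^{o(1)}$, so bounded excess requires polynomially many deferrals (Theorem 2 and Corollary 1).

## II. Literature Review

**Age of Information:** Sun et al. [3] characterized optimal waiting for one source. Kadota et al. [4] proved first-order lower bounds for many users by a convexity argument, which Lemma 1 refines. Bedewy et al. [5] found optimal sampling and scheduling rules for sources sharing a channel with random delay. Their scheduler may select any source after each delivery. Sleep-wake access has been optimized for peak age under energy constraints [6]. *These works do not determine the cost of fixing each source's sampling time at its own previous delivery.*

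**Mobile Edge Computing:** Besides the RL approach of [1], there are analyses of Poisson sources sharing a queue [7], periodic clients sharing an edge server [8], and mean-field offloading games [9]. *They treat particular families of policies, whereas our lower bounds cover all causal policies with the given actions.*

**Inventory and Admission Control:** A waiting time resembles a lead time, and an unused service resembles a lost sale. Our square-root bound adapts the newsvendor-type bound for lost-sales systems [10]. The timetable is analogous to a constant-order policy [11]. The deferral policy combines steady and flexible supply, as in base-surge sourcing [12].

Spencer, Sudan, and Xu [13] proved a logarithmic heavy-traffic law for online admission control with Poisson arrivals, where rejected jobs leave. Deferrals in service systems were studied in [14]. Our analysis of several buffers follows the large-deviations reasoning used for weighted scheduling rules [15]. *In our problem the policy chooses every lead time, the population is closed, and every deferred device returns.*

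## III. System Model

There are $M$ devices and $N$ servers. The number of servers and their rates are fixed as $M\to\infty$. Implicit constants may depend on them, and on $r$ when $r$ is fixed.

### A. Device Model

**Generator:** Each device has at most one outstanding task. When that task is delivered, the device sets a finite, nonnegative timer, which cannot be changed while it runs. When the timer expires, the device *wakes up*. It then either generates a task or *defers* by setting a new timer. At time zero, every device acts as if it had just received a result of age zero.

**Scheduler:** A new task immediately joins a server chosen at that moment.

Let $\Pi_r$ be the class of policies with at most $r$ deferrals per task. Decisions may depend on the whole past of the system and on shared randomness. Simultaneous events are processed one at a time. In the special case studied here, every policy profile of [1] lies in $\Pi_0$.

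### B. Edge Server Model

Server $n$ is first-come-first-served (FCFS) and has exponential service times of rate $\mu_n>0$, where $\sum_n\mu_n=1$. We represent the servers by independent Poisson clocks. A *tick* delivers the first task in the queue, and is *unused* if the queue is empty.

Let $Q_n(t)$ count the tasks at server $n$, including the one in service. Let $S_n(J)$ count its ticks in an interval $J$. A subscript $U$ denotes a sum over a set $U$ of servers, and $Q$ and $S$ denote sums over all servers.

### C. Age of Information

The age $\Delta_m(t)$ is the time since device $m$ generated its most recently delivered task. Define

$$
\bar\Delta_H(\pi)=\frac1{MH}\sum_m\mathbb E\int_0^H\Delta_m(t)\,dt,\qquad
\mathcal E(\pi)=\liminf_{H\to\infty}\bar\Delta_H(\pi)-\frac M2 .
$$

For a task, let $Y$ be its latency and $Y^-$ the latency of its *predecessor*, the previous task of the same device. Let $Z$ be the total wait between the predecessor's delivery and the task's generation. The time between the two generations is $T=Y^-+Z$.

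### D. Problem Formulation

We seek the optimal excess age

$$
\mathcal E_r(M)=\inf_{\pi\in\Pi_r}\mathcal E(\pi).
$$

Our upper bounds also hold with $\limsup$ in place of $\liminf$.

For a nonnegative process $X$ and a nonnegative task attribute $f$, write

$$
\langle X\rangle=\lim\frac1H\,\mathbb E\int_0^HX(t)\,dt,\qquad
\mathsf R[f]=\lim\frac1H\,\mathbb E\sum_{\text{tasks delivered by }H}f .
$$

Let $\iota$ be the corresponding rate of unused ticks. These limits are taken along horizons attaining the $\liminf$, thinned so that the finitely many averages we use converge in $[0,\infty]$.

A latency is at most the time for $M$ ticks of the chosen server. For fixed $M$, its conditional moments at generation are therefore uniformly bounded, and the square of the longest latency up to time $H$ has mean $o(H)$. We use this to discard the tasks outstanding at time $H$.

## IV. Committed Waiting

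### A. Reformulation

Assign to each task the cost

$$
c=\tfrac12(T-M)^2+TY .
$$

**Lemma 1 (Excess-Age Decomposition).** *Every policy in any $\Pi_r$ satisfies*

$$
\mathcal E(\pi)\ \ge\ \frac M2\,\iota+\frac{\mathsf R[c]}M . \tag{1}
$$

*If the waits $Z$ are bounded, then $\bar\Delta_H-M/2$ differs from the finite-horizon version of the right side by a term that vanishes as $H\to\infty$.*

A policy thus pays for idling, for irregular sampling, and for queueing. The queueing term is weighted by $T$, which the policy controls. The next lemma removes this weight. Put

$$
\eta=M^{-0.1},\qquad K_0=\lceil M^{0.7}\rceil,\qquad \hat Q_n=\min(Q_n,K_0),\qquad \hat Q=\sum_n\hat Q_n .
$$

**Lemma 2.** *Uniformly over $r$ and $\pi\in\Pi_r$,*

$$
\frac M2\,\iota+\frac{\mathsf R[(T-M)^2]}{2M}+\langle\hat Q\rangle\ \le\ (1+O(\eta))\,\mathcal E(\pi). \tag{2}
$$

Both lemmas are proved in Appendix A.

### B. Timetable Policy

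Assign $M_n=\mu_nM+O(1)$ devices to server $n$, and let $P_n=(M_n+\sqrt{M_n})/\mu_n$. The $j$-th of these devices first samples at time $jP_n/M_n$. After a delivery with latency $Y$, it waits for

$$
P_n\lceil Y/P_n\rceil-Y .
$$

Apart from the staggered start, this rule is stationary and uses only the device's own latency.

### C. Optimality Analysis

**Theorem 1 (Square-Root Law).** *In the model of Section III, as $M\to\infty$,*

$$
(1-o(1))\sqrt{M/\pi}\ \le\ \mathcal E_0(M)\ \le\ \sqrt M\sum_n\sqrt{\mu_n}+O(1).
$$

*The timetable policy satisfies the upper bound.*

The proof is in Appendix B. In a window of length about $M/2$, the number of ticks differs from the supply already committed by at least about $\sqrt{M/\pi}$ on average. A surplus remains in the queues. A shortage causes unused ticks or short waits. Lemma 2 charges for each outcome.

The lower bound does not depend on how a policy is trained or on whether it is an equilibrium. With one server, no algorithm using the actions of [1] can improve the timetable's guarantee on the excess by more than a factor $\sqrt\pi+o(1)$.

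## V. Waiting with Deferrals

### A. Buffer Exponents

Let $r\ge1$ and $\varphi(z)=(e^z-1)/z$. Define $\theta_n>0$ and $C_r$ by

$$
\mu_n\varphi(\theta_n)=r+1,\qquad C_r=\sum_n\frac1{\theta_n}. \tag{3}
$$

Since $\varphi$ is increasing and $\varphi(\ln\frac72)<2$, we have $\theta_n>\ln\frac72>\frac54$.

Wake-ups occur at total rate at most $r+1$. Informally, if server $n$ received all of them at even spacing, a burst of ticks would exhaust a buffer of $q$ tasks with probability about $e^{-\theta_nq}$. The next lemma will show that protecting each server separately also protects every group of servers.

**Lemma 3.** *Let $r\ge1$. For a nonempty set $U$ of servers, let $z_U=(\sum_{n\in U}1/\theta_n)^{-1}$. Then $\mu_U\varphi(z_U)\le r+1$.*

The proof is in Appendix C.

### B. Staged Appointment Algorithm

Fix $r\ge1$ and let $M$ be large. With a constant $C$ chosen in Appendix E, set

$$
\varepsilon=(\ln M)^{-1/2},\qquad \beta=\ln M+C/\varepsilon,\qquad b_n=\lceil\beta/\theta_n\rceil,\qquad b=\sum_nb_n .
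$$

The *level* of server $n$ is $\theta_nQ_n$. The system is *low* if some level is below $\beta$.

Sleeping devices pass through stages $1,\dots,r+1$. Stage 1 holds most devices, and stage $r+1$ holds a reserve of about $K$. The parameters are

$$
K=\lceil20N\sqrt{M\ln M}\rceil,\qquad W=\lceil M^{0.4}\rceil,\qquad g=\frac1{1-\varepsilon},\qquad g_i=\frac1{1-2i\varepsilon},
$$

$$
W_1=M-K-b-(r-1)W,\qquad W_i=W\quad(2\le i\le r).
$$

**Algorithm 1: Staged Appointments**

1. A device whose task is delivered enters stage 1.
2. A device entering stage $i\le r$ at time $x$ is booked to wake at $\min(a+g_i,\ x+W_i)$, where $a$ is that stage's latest booking. A device entering stage $r+1$ is booked $g$ after that stage's latest booking.
3. A device that wakes while the system is low generates a task and sends it to a server of minimum level.
4. Otherwise, a device waking in stage $i\le r$ defers and enters stage $i+1$. A device waking in stage $r+1$ generates a task and sends it to server $n$ with probability $\mu_n$.

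To recover from rare failures, we run the algorithm in consecutive frames. Each frame has local time $[-\Lambda,M^2+2M]$, where $\Lambda=2M/\min_n\mu_n$. It begins with every device having an outstanding task. For the first frame, all devices generate immediately.

- *Setup.* Devices delivered in $[-\Lambda,0]$ receive initial bookings. Of these, $b$ generate at time 0, giving server $n$ exactly $b_n$ tasks. Stage $i\le r$ receives $W_i$ devices, booked at $1,\dots,W_i$. Stage $r+1$ receives $K$ devices, booked at $g,2g,\dots,Kg$.
- *Operation.* Algorithm 1 runs from time 0 to a time $\sigma$. If the setup is incomplete, $\sigma=0$. Otherwise $\sigma$ is the first moment at which a stage is empty, stage $r+1$ holds more than $2K$ devices, or the time is $M^2$.
- *Recovery.* After $\sigma$, every device generates at its next wake-up and uses zero waits from then on, always choosing server 1.

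All timers set before recovery expire by time $M^2+2M$, so the next frame starts as required. The policy belongs to $\Pi_r$, and all its waits are $O(M)$.

### C. Optimality Analysis

**Theorem 2 (Logarithmic Law).** *In the model of Section III, for every fixed integer $r\ge1$, as $M\to\infty$,*

$$
(1-o(1))\,C_r\ln M\ \le\ \mathcal E_r(M)\ \le\ C_r\ln M+O(\sqrt{\ln M}).
$$

*The staged appointment policy satisfies the upper bound. The lower bound also holds for $r=r(M)\ge1$ with $\ln r=o(\ln M)$.*

Appendices D and E prove the two bounds. The gain over Theorem 1 comes from where the reserve is kept. By Lemma 1, keeping a task in a queue for an extra time $u$ costs about $Mu$. Shifting its generation by $u$ from the ideal period costs only $u^2/2$.

**Corollary 1.** *If $\mathcal E_{r(M)}(M)$ is bounded, then there is $a>0$ such that $r(M)\ge M^a$ for all large $M$.*

*Proof.* Since $\Pi_0\subseteq\Pi_1$, we may replace $r$ by $\max(r,1)$. If the conclusion fails, then $\ln r=o(\ln M)$ along a subsequence. There $\theta_n=O(\ln(r+1))=o(\ln M)$, so the lower bound in Theorem 2 diverges. ∎

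## VI. Performance Evaluation

The table gives the proved values of the optimal excess age for two server configurations. Factors $1+o(1)$ are omitted and constants are rounded.

| Policy class | One server | Two equal servers |
|---|---|---|
| Committed waiting | between $0.564\sqrt M$ and $\sqrt M$ | between $0.564\sqrt M$ and $1.415\sqrt M$ |
| One deferral | $0.796\ln M$ | $0.856\ln M$ |
| Polling | $O(1)$ | $O(1)$ |

The last row is elementary. With one server, round-robin polling gives average age $(M+1)/2+1$. With several servers, one divides the devices in proportion to the rates.

All three classes share the leading term $M/2$. The comparison is asymptotic and makes no prediction for the experiments in [1], which have few devices and include local processing and deadlines.

## VII. Conclusion

For identical devices and a fixed set of exponential FCFS servers, committed waiting costs $\Theta(\sqrt M)$ in average age. One deferral lowers the cost to $\Theta(\log M)$, and (3) gives the exact constant for every fixed positive number of deferrals.

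We have not determined the exact constant in Theorem 1. Our deferral policy uses bookings coordinated by the edge, and we do not claim that it is a Nash equilibrium. The bounds also do not cover deadlines, because dropping a task gives the device a new decision and can act as a deferral.

## References

[1] L. Jin, M. Tang, J. Pan, M. Zhang, and H. Wang, "Asynchronous fractional multi-agent deep reinforcement learning for age-minimal mobile edge computing," arXiv:2409.16832.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017.

[4] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, 2018.

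[5] A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, "Optimal sampling and scheduling for timely status updates in multi-source networks," arXiv:2001.09863.

[6] A. M. Bedewy, Y. Sun, R. Singh, and N. B. Shroff, "Low-power status updates via sleep-wake scheduling," arXiv:2102.02846.

[7] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, 2019.

[8] F. Chiariotti, "Age of information analysis in shared edge computing servers," arXiv:2307.02166.

[9] S. Aggarwal, M. A. uz Zaman, M. Bastopcu, S. Ulukus, and T. Başar, "Distributed offloading in multi-access edge computing systems: A mean-field perspective," arXiv:2501.18718.

[10] G. Janakiraman, S. Seshadri, and J. G. Shanthikumar, "A comparison of the optimal costs of two canonical inventory systems," *Oper. Res.*, 2007.

[11] L. Xin and D. A. Goldberg, "Optimality gap of constant-order policies decays exponentially in the lead time for lost sales models," *Oper. Res.*, 2016.

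[12] G. Allon and J. A. Van Mieghem, "Global dual sourcing: Tailored base-surge allocation to near- and offshore production," *Manage. Sci.*, 2010.

[13] J. Spencer, M. Sudan, and K. Xu, "Queuing with future information," *Ann. Appl. Probab.*, 2014.

[14] A. Kagrecha and J. Nair, "Please come back later: Benefiting from deferrals in service systems," arXiv:1910.12894.

[15] A. L. Stolyar and K. Ramanan, "Largest weighted delay first scheduling: Large deviations and optimality," *Ann. Appl. Probab.*, 2001.

[16] L. Kleinrock, *Queueing Systems, Vol. 1: Theory*, Wiley, 1975, ch. 6.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose device $m$ has $k$ deliveries by time $H$. The usual trapezoid decomposition [2] gives

$$
\int_0^H\Delta_m\,dt=\sum\left(\tfrac12T^2+TY\right)+\tfrac12\Delta_m(H)^2,\qquad \sum T+\Delta_m(H)=H. \tag{4}
$$

Apply $x^2/2=Mx-M^2/2+(x-M)^2/2$ to each $T$ and to $\Delta_m(H)$. The integral becomes

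$$
MH-\tfrac12(k+1)M^2+\sum c+\tfrac12(\Delta_m(H)-M)^2 .
$$

Let $I_H$ count the unused ticks. The expected total number of deliveries is $H-\mathbb EI_H$. Summing over devices gives

$$
\bar\Delta_H-\frac M2=\frac{M\,\mathbb EI_H}{2H}+\frac{\mathbb E\sum c}{MH}+\frac{\sum_m\mathbb E(\Delta_m(H)-M)^2}{2MH}-\frac{M^2}{2H}.
$$

This proves (1). An age is at most one wait plus two latencies, so the third term vanishes when waits are bounded. ∎

*Proof of Lemma 2.* Write $\mathcal E=\mathcal E(\pi)$, which we may assume finite. Call a task *early* if $T<(1-\eta)M$. An early task has $c\ge\eta^2M^2/2$. By (1), early tasks occur at rate at most $2\mathcal E/(\eta^2M)$.

The process $\hat Q$ counts tasks in the first $K_0$ positions of their queues. Tasks that are not early contribute at most $\mathsf R[TY]/((1-\eta)M)$ to $\langle\hat Q\rangle$.

Whether a task is early is known at its generation. It stays in the first $K_0$ positions for at most $K_0$ ticks of its server, which takes expected time $O(K_0)$. Early tasks therefore contribute $O(K_0\mathcal E/(\eta^2M))=O(\eta\mathcal E)$. Combining the two contributions with (1) proves (2). ∎

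## Appendix B: Proof of Theorem 1

### A. Lower Bound

Take $\pi\in\Pi_0$ with finite excess, and let $L=(\frac12-\eta)M$. For the window $(t,t+L]$, define the following counts.

- $S$ and $I$ count the ticks and the unused ticks.
- $X$ is $Q(t)$ plus the number of timers running at $t$ that expire in the window.
- $V$ and $V'$ count tasks generated in the window whose predecessors were delivered in the window. Those with $Y^-\le\eta M$ count toward $V$, and the others toward $V'$.

Without deferrals, every expiring timer produces a task. Hence

$$
Q(t+L)=X+V+V'-(S-I).
$$

With $K_1=M^{0.55}\le K_0$, this implies

$$
\min(|X-S|,K_1)\le\hat Q(t+L)+I+V+K_1\mathbf 1\{V'>0\}. \tag{5}
$$

We average each term over $t$. First, $\langle I\rangle=L\iota\le M\iota/2$.

Next, a task is counted in $V$ for a set of times $t$ of measure at most $(L-Z)^+$. Such a task has $Z\ge T-\eta M$, so

$$
L-Z\le\frac M2-T\le\frac{(T-M)^2}{2M}.
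$$

Thus $\langle V\rangle\le\mathsf R[(T-M)^2]/(2M)$.

If $V'>0$, some server delivers a task of latency above $\eta M$ at a time $d$ in the window. Except with probability $e^{-\Omega(\eta M)}$, every server ticks at least $K_0$ times in every subinterval of $[t-\eta M,t+L]$ of length $\eta M/2$. This follows from the Poisson lower tail applied to a grid of intervals of length $\eta M/4$.

Outside that exceptional event, the server delivers at least $K_0$ tasks in $(d-\eta M/2,d]$. By FCFS, all of them were generated before $d-\eta M$. So $\hat Q\ge K_0$ throughout $[d-\eta M,d-\eta M/2]$. Apply Markov's inequality to the integral of $\hat Q$ over $[t-\eta M,t+L]$, an interval of length $M/2$. We obtain

$$
K_1\langle\mathbf 1\{V'>0\}\rangle\le\frac{K_1}{\eta K_0}\langle\hat Q\rangle+o(1)\le M^{-0.05}\langle\hat Q\rangle+o(1).
$$

The count $X$ is determined at time $t$, and $S$ is an independent Poisson variable of mean $L$. Therefore (5) and Lemma 2 give

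$$
\inf_{x\in\mathbb R}\mathbb E\min(|x-S|,K_1)\le(1+o(1))\,\mathcal E(\pi)+o(1). \tag{6}
$$

Fix $A>0$. For large $M$ we have $K_1\ge A\sqrt L$. The functions $y\mapsto\min(|x-y|,A)$ are uniformly bounded and 1-Lipschitz, so the central limit theorem applies to them uniformly in $x$. For a standard normal $G$, the expectation $\mathbb E\min(|x-G|,A)$ is smallest at $x=0$. Letting $A\to\infty$, the left side of (6) is at least

$$
(1-o(1))\sqrt L\;\mathbb E|G|=(1-o(1))\sqrt{M/\pi}.
$$

All error terms are uniform over policies, which proves the lower bound.

### B. Upper Bound

First take one server of rate one, so that $P=M+\sqrt M$. Compare its queue with a queue driven by the same clock that receives a task at every positive multiple of $P/M$. The timetable uses a subset of these times, so its latencies are no larger.

The comparison system is a D/M/1 queue started empty. Its sojourn times are stochastically at most the stationary sojourn time. By [16], the latter is exponential with rate $\nu\in(0,1)$, where $1-\nu=e^{-\nu P/M}$. Expanding the logarithm gives $1/\nu=\sqrt M/2+O(1)$.

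In (4), write

$$
\tfrac12T^2+TY=\tfrac12PT+PY+(T-P)(\tfrac12T+Y).
$$

Apart from a device's first task, the last term vanishes unless $Y^->P$. In that case $T-P\le Y^-$, $T\le2Y^-$, and the conditional mean of $Y$ is at most $M<Y^-$. Its expected contribution per task slot is thus at most $2\mathbb E[(Y^-)^2;\,Y^->P]=e^{-\Omega(\sqrt M)}$.

Each device has one slot per period. Its average age is therefore at most

$$
P/2+1/\nu+o(1)=M/2+\sqrt M+O(1).
$$

After rescaling time, a device assigned to server $n$ has average age at most $M/2+\sqrt{M/\mu_n}+O(1)$. Averaging with weights $M_n/M$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

If $e^{z_U}\le7/2$, then $\mu_U\varphi(z_U)<2\le r+1$.

Otherwise $e^{z_{U'}}>7/2$ for every nonempty $U'\subseteq U$. By (3), we must show that $\sum_{n\in U}1/\varphi(\theta_n)\le1/\varphi(z_U)$. Adding servers one at a time, it suffices to prove

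$$
\frac{\varphi(z)}{\varphi(z/p)}+\frac{\varphi(z)}{\varphi(z/(1-p))}\le1\qquad(e^z\ge7/2,\ 0<p<1). \tag{7}
$$

Put $y=e^z$ and $v=(1-p)/p$. The first ratio equals $(1+v)(y-1)/(y^{1+v}-1)$. It decreases in $y$, because $y^{1+v}$ is convex. We claim that it is at most $1/(1+v^2)$. At $y=7/2$, this claim is equivalent to

$$
(7/2)^v-1\ge\tfrac57(v+v^2+v^3).
$$

Use $(7/2)^v\ge e^{5v/4}$ and the Taylor series through degree five. The difference of the two sides, divided by $v$, is at least

$$
(0.53+0.025v^4)+(0.066v+0.1v^3)-0.389v^2 .
$$

By the arithmetic-geometric mean inequality, the two brackets are at least $0.230v^2$ and $0.162v^2$. The claim follows.

The first ratio in (7) is thus at most $p^2/(p^2+(1-p)^2)$. Adding the same bound with $p$ replaced by $1-p$ proves (7). ∎

## Appendix D: Lower Bound in Theorem 2

Let $r\ge1$ with $\ln r=o(\ln M)$, and take $\pi\in\Pi_r$. Since $C_r\le N$, we may assume $\mathcal E(\pi)\le N\ln M$. Fix $\alpha\in(0,1)$ and a server $n$, and write $\theta=\theta_n=o(\ln M)$. We show that, for large $M$,

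$$
\langle\hat Q_n\rangle>q:=\frac{(1-\alpha)\ln M}{\theta}. \tag{8}
$$

Summing (8) over $n$, applying Lemma 2, and letting $\alpha\to0$ then proves the bound.

Set

$$
w=\frac q{\mu_ne^\theta-r-1},\qquad \lambda=\mu_nw,\qquad x=\lambda e^\theta=q+(r+1)w .
$$

By (3) and $\theta>5/4$, we have $r+1\le\frac45\mu_ne^\theta$. Hence $0<w\le x\le5q$. Also $x\ge q\to\infty$.

**Short waits are rare.** Consider a task with $Z\le w$, where $w\le M/4$ for large $M$. If $T\le M/2$, its cost is at least $M^2/8$. Otherwise its predecessor has latency above $M/4$. The predecessor then costs at least $M^2/8$, through the term $(T-M)^2/2$ if its own $T$ is at most $M/2$, and through $TY$ otherwise. Each task is charged at most twice in this way, so (1) gives

$$
\iota+\mathsf R[\mathbf 1\{Z\le w\}]\le16\,\mathcal E(\pi)/M. \tag{9}
$$

**A small buffer makes them too frequent.** Let $A(t)$ count the timers running at $t$ that expire in $(t,t+w]$. Each timer is counted for at most $w$ time units. There are at most $r+1$ timers per delivery, and deliveries have rate at most one. Thus $\langle A\rangle\le(r+1)w$.

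Let $S=S_n((t,t+w])$, which is Poisson with mean $\lambda$ and independent of the past. At most $Q_n(t)+A(t)$ of these ticks deliver tasks whose predecessors were delivered by time $t$. Every other tick is unused or delivers a task with $Z\le w$. With $\psi(y)=\mathbb E(S-y)^+$, inequality (9) gives

$$
\langle\psi(Q_n+A)\rangle\le16w\,\mathcal E(\pi)/M .
$$

The function $\psi$ is convex and decreasing, and $\psi(\hat Q_n+A)\le\psi(Q_n+A)+\psi(K_0)$. If (8) fails, Jensen's inequality yields

$$
\psi(x)\le16w\,\mathcal E(\pi)/M+\psi(K_0)=O\big((\ln M)^2/M\big). \tag{10}
$$

On the other hand, $f(y)=y\ln(y/\lambda)-y+\lambda$ increases for $y\ge\lambda$, and (3) gives $f(x)=\theta q$. Let $k=\lfloor x\rfloor\ge\lambda$. Using $k!\le e\sqrt k\,(k/e)^k$,

$$
\psi(x)\ge\Pr(S=k+2)\ge\frac{e^{-f(k)}}{e\sqrt k}\cdot\frac{\lambda^2}{9x^2}\ge\frac{e^{-\theta q-2\theta}}{9e\sqrt x}=M^{-1+\alpha-o(1)}.
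$$

This contradicts (10) and proves (8). ∎

## Appendix E: Upper Bound in Theorem 2

We analyze one frame. Before $\sigma$, every stage has a pending booking. Bookings in stage $i\le r$ are nondecreasing and at most $g_i$ apart. Hence an open interval in $(0,\sigma)$ of length $u$ contains at least

- $u/g_i-1$ wake-ups of stage $i\le r$;
- $u/g-1$ wake-ups of stage $r+1$;
- $\rho u-(r+1)$ wake-ups in total, where $\rho=(r+1)(1-2r\varepsilon)$.

### A. The Queues Stay Short

Draw in advance the random server choice for each positive multiple of $g$. Let $X_n(t)$ be the supremum, over $0\le s\le t$, of the number of choices equal to $n$ in $[s,t]$ minus $S_n((s,t])$.

When $Q_n\ge b_n$, server $n$ receives only randomly routed tasks and has no unused ticks. Looking back to the last time that $Q_n\le b_n$ shows that, during operation,

$$
Q_n(t)\le b_n+X_n(t). \tag{11}
$$

Read backward in time, $X_n(t)$ is at most one plus the maximum of a random walk. Each step $D$ is a Bernoulli$(\mu_n)$ variable minus an independent Poisson$(\mu_ng)$ variable. Since $g\ge e^\varepsilon$,

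$$
\mathbb Ee^{\varepsilon D}\le\exp\big(\mu_n(e^\varepsilon-1)(1-ge^{-\varepsilon})\big)\le1 .
$$

The maximal inequality for nonnegative supermartingales, as in Kingman's bound, gives

$$
\Pr(X_n(t)\ge1+y)\le e^{-\varepsilon y},\qquad \mathbb EX_n(t)\le1+1/\varepsilon. \tag{12}
$$

### B. Unused Ticks Are Rare

Suppose server $n$ has an unused tick $e_0$ at time $t_0\in(0,\sigma)$. Put $U_1=\{n\}$ and trace events backward as follows.

Given $U_k$ and $e_{k-1}$, let $e_k$ be the last wake-up before $e_{k-1}$ that either found the system not low or sent a task outside $U_k$. If there is none, let $e_k$ be the initial loading. Write $t_k$ for its time. If $e_k$ found the system low, add the server it chose to $U_k$, call the result $U_{k+1}$, and continue. Otherwise stop. The procedure stops at some index $p\le N$.

Let $h_0=0$. Let $h_k$ be the value of $z_{U_k}Q_{U_k}$ just before $e_k$, or just after it if $e_k$ is the initial loading. This value is a weighted mean of the levels in $U_k$, so $h_p\ge\beta$.

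Just before $e_{k-1}$ we have $z_{U_k}Q_{U_k}\le h_{k-1}$. For $k=1$ the queue is empty. For $k>1$ the added server had minimum level, so it cannot raise the mean. Moreover, every wake-up strictly between $e_k$ and $e_{k-1}$ sends a task into $U_k$. Therefore

$$
h_k-h_{k-1}\le z_{U_k}\big[S_{U_k}((t_k,t_{k-1}))-\rho(t_{k-1}-t_k)+r+1\big].
$$

Put $\theta_{\max}=\max_n\theta_n$ and $\kappa_0=N(r+1)\theta_{\max}$. Summing over $k$ gives

$$
\sum_{k=1}^pz_{U_k}\big[S_{U_k}((t_k,t_{k-1}))-\rho(t_{k-1}-t_k)\big]\ge\beta-\kappa_0 . \tag{13}
$$

We now turn (13) into an event that depends only on the clocks. A *pattern* of length $\ell\le j$ ending at the integer $j$ labels the $\ell$ unit intervals that make up $(j-\ell,j]$. At most $N+1$ intervals are starred, including the last. Every other interval is labeled by a nonempty set of servers, and adjacent unstarred intervals have the same label. There are $O(\ell^N)$ such patterns.

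A starred interval $J$ scores $\theta_{\max}S(J)$. An interval $J$ labeled $U$ scores $z_U(S_U(J)-\rho)$. A pattern is *critical* if its total score is at least $\beta-\kappa_0$. Starring the intervals that contain the positive $t_k$, we see from (13) that an unused tick in $(j-1,j]$ forces a critical pattern ending at $j$.

Let $s=1-\kappa_1\varepsilon$ for a constant $\kappa_1$. By Lemma 3 and $\varphi'\ge1/2$, a unit interval $J$ satisfies

$$
\ln\mathbb Ee^{sz_U(S_U(J)-\rho)}=sz_U\big(\mu_U\varphi(sz_U)-\rho\big)\le sz_U\,\varepsilon\big(2r(r+1)-\tfrac12\kappa_1\mu_Uz_U\big).
$$

Choose $\kappa_1$ so that this is at most $-\varepsilon$ for every $U$ and all large $M$. Starred intervals contribute bounded factors to the moment generating function. Chernoff's bound then gives, for each pattern,

$$
\mathbb E\big[(1+S((j-1,j]))\,\mathbf 1\{\text{the pattern is critical}\}\big]=O(e^{-s\beta-\varepsilon\ell}). \tag{14}
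$$

Set $C=\kappa_1+1$, so that $s\beta=\ln M+1/\varepsilon-O(1)$. For large $M$, the sum of (14) over all patterns ending at $j$ is

$$
O(\varepsilon^{-N-1}e^{-1/\varepsilon})/M\le1/M. \tag{15}
$$

In particular, the expected number of unused ticks in $(0,\sigma)$ is at most $M$.

### C. A Good Event

Let $B=\lceil M^{0.1}\rceil$. Call $j$ a *surge* if a critical pattern of length at most $B$ ends at $j$. Call the frame *good* if all of the following hold.

1. Every server ticks at least $M$ times during setup.
2. Every interval $J\subseteq[0,M^2]$ of length $u$ satisfies $|S_n(J)-\mu_nu|\le5\sqrt{u\ln M}+B$ for all $n$.
3. $X_n(t)\le B$ for all $n$ and $t\le M^2$.
4. Within $[0,M^2]$, no pattern longer than $B$ is critical, and any $M+1$ consecutive integers contain at most $B^2$ surges.

We check that a frame fails to be good with probability $O(M^{-4})$.

Condition 1 fails with probability $e^{-\Omega(M)}$. For condition 2, a Poisson variable of mean $\lambda$ deviates from its mean by $y$ or more with probability at most $2e^{-y^2/(2(\lambda+y))}$. With $y=5\sqrt{u\ln M}+B/2$, this is at most $2M^{-8}$. A union bound covers the $O(M^4)$ intervals with integer endpoints, and rounding covers the rest.

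Condition 3 follows from (12) at the multiples of $g$. The first part of condition 4 follows from (14). For the second part, surges in one residue class modulo $B$ are independent. By (15), their expected number among $M+1$ consecutive integers is at most one. The class therefore contains $B$ or more surges with probability at most $1/B!$, and a union bound applies.

In a good frame, $Q=O(B)$ during operation by (11). An interval $J\subseteq(0,\sigma)$ of length $u$ satisfies $|S(J)-u|\le\varepsilon u+O(B)$. Since a unit interval has $O(B)$ ticks, $J$ contains $O(B^3)(1+u/M)$ unused ticks.

### D. The Stages Stay Filled

Assume the frame is good. The estimates below hold after every event up to and including the one that ends operation.

In an interval $J$ of length $u$, at most $S(J)+O(B)$ tasks are generated. At least $(1-\varepsilon)u-1$ of them come from stage $r+1$. Hence the number generated from stages $1,\dots,r$ is at most

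$$
2\varepsilon u+O(B). \tag{16}
$$

Each stage $i\le r$ receives at least $u/g_i-O(B^3)$ entries in $J$. For $i=1$, entries are ticks minus unused ticks. For $i>1$, subtract (16) from the wake-ups of stage $i-1$ and use $1/g_i=1/g_{i-1}-2\varepsilon$.

Unrolling the booking rule, the latest booking of stage $i$ at time $t$ equals

$$
\min_x\big\{x+W_i+g_i\cdot(\text{number of later entries})\big\}.
$$

Here $x$ ranges over the entries so far, together with $x=0$ for the last initial booking. By the bound on entries, this minimum is at least $t+W_i-O(B^3)\ge t+W_i-W/2$. Thus stage $i$ is never empty, and each device that enters it stays between $W_i-W/2$ and $W_i$.

Regard the initial devices of stage 1 as delivered by fictitious ticks at times $1-W_1,\dots,0$, in place of the real ticks before time 0. Define

$$
\xi(t)=S((t-W_1,t])-W_1 .
$$

Every device delivered in $(t-W_1+W/2,t]$ is still in stage 1 at time $t$. Conversely, apart from $(r-1)W$ initial devices, every device in stages $1,\dots,r$ was delivered in $[t-W_1-(r-1)W,t]$. By condition 2 and the bound on unused ticks, these stages hold $W_1+\xi(t)+O(W)$ devices. Stage $r+1$ therefore holds

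$$
K-\xi(t)+O(W) \tag{17}
$$

devices. Condition 2 gives $|\xi(t)|\le K/4+O(B)$, so (17) lies strictly between $0$ and $2K$. Operation cannot end early, and $\sigma=M^2$.

### E. Cost of a Frame

Call a task *steady* if its frame is good and both it and its predecessor are generated and delivered in $[0,M^2]$. For such a task $Y^-=O(B)$, by condition 2 and $Q=O(B)$.

If a steady task is generated from one of stages $1,\dots,r$, then $T-M=-K+O(W)$.

Suppose instead that its device enters stage $r+1$ at time $t'$ and wakes at time $t$. By (17), $t-t'=g(K-\xi(t'))+O(W)\le3K$. Condition 2 gives $\xi(t)-\xi(t')=O(\sqrt{K\ln M}+B)=O(W)$. Hence

$$
T-M=(g-1)K-g\,\xi(t)+O(W).
$$

These wake-ups occur at distinct multiples of $g$, and $\mathbb E\xi(t)^2\le M+1$ at every fixed $t$. Using (16) for the first kind of task,

$$
\mathbb E\sum_{\text{steady}}(T-M)^2=M^2\cdot O(\varepsilon K^2+M+W^2)=O(M^3\sqrt{\ln M}). \tag{18}
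$$

Every steady task has $T\le M+O(K)$, and their latencies sum to at most $\int_0^{M^2}Q\,dt$. By (11) and (12),

$$
\mathbb E\sum_{\text{steady}}TY\le(M+O(K))\,M^2\,(b+O(1/\varepsilon))=M^3\big(C_r\ln M+O(\sqrt{\ln M})\big). \tag{19}
$$

The expected number of other tasks delivered in a frame is $O(M)$. There are $O(M)$ expected ticks outside $[0,M^2]$. In a good frame, at most one task per device delivered inside that interval is not steady. Bad frames contribute $O(1)$ expected ticks, by the Cauchy–Schwarz inequality. The same counts, together with (15), show that a frame has $O(M)$ expected unused ticks.

Since waits are $O(M)$, every task has $c=O(M^2+Y^2+(Y^-)^2)$. Conditionally on the past at generation, $\mathbb E[Y^2;\,Y>\Lambda]=e^{-\Omega(M)}$. Tasks that are not steady therefore cost $O(M^3)$ per frame in expectation.

A frame lasts at least $M^2$. Substituting these bounds, (18), and (19) into Lemma 1 gives

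$$
\limsup_{H\to\infty}\bar\Delta_H\le\frac M2+C_r\ln M+O(\sqrt{\ln M}).\qquad∎
$$
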